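# On root-n inference for joint models of longitudinal covariates and partly interval-censored data: a bounded number of measurements is enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Webb, Zou, Lo and Ma (2024) gave a normal limit, conditional on the random effects, for a penalised likelihood estimator in a joint model with partly interval-censored event times. Their result requires the number of measurements per individual to diverge, and its limit contains an undetermined bias. We remove both features when the inspection times are continuously distributed and independent of the individual's covariates and outcome. We construct an estimator that is root-n consistent and conditionally normal with mean zero even if the number of measurements is bounded. The random effects distribution and the baseline hazard are nonparametric, the error variance is unknown, and measurement may stop at the event. Under further design conditions, a modified estimator attains the information bound for exactly known trajectories whenever the number of measurements diverges, however slowly. An example shows that the bias of the penalised likelihood estimator does not vanish.

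## 1 Introduction

In many clinical studies a biomarker is measured with error on a few occasions, and disease progression is detected only at scheduled visits. Joint models link the unobserved biomarker trajectory to the hazard of progression. The number of measurements is often small: it averages 3.4 per patient in the melanoma trial analysed by Webb et al. (2024).

Most joint models are fitted by integrating over a specified random effects distribution; see Zeng and Cai (2005) for right censoring and Chen et al. (2018) for interval censoring. Under right censoring, the conditional score of Tsiatis and Davidian (2001) and the corrected score of Wang (2006) avoid specifying this distribution. Both need the risk sets, which interval censoring hides. For interval-censored data with a mismeasured time-fixed covariate, Wen and Chen (2014) gave a distribution-free method under proportional odds. The corresponding Cox model methods that we know of model the covariate distribution (Song and Ma, 2008; Wen, 2012).

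Webb et al. (2024) instead maximise a penalised likelihood over the random effects. Their main asymptotic result, Proposition D.2, states a conditional normal limit with an unspecified bias. It assumes $\mathcal N\to\infty$ measurements per individual, known variance components, a known finite basis for the baseline hazard, and the high-level conditions of Li et al. (2003). General corrections for incidental parameters can reduce such a bias to any polynomial order in $1/\mathcal N$ (Bonhomme et al., 2024), and in some models make it exponentially small (Beyhum et al., 2026). Their guarantees still require $\mathcal N$ to grow with the sample size $n$. Moment conditions that are exact for fixed $\mathcal N$ exist only in special models (Bonhomme, 2012; Bonhomme et al., 2026).

We show that a continuously distributed inspection time supplies exact equations for the interval-censored Cox joint model. They give centred root-n inference with bounded $\mathcal N$ (Proposition 4.1), and efficiency when $\mathcal N\to\infty$ at any rate (Proposition 4.2). To our knowledge both results are new. No event time needs to be observed exactly. The results concern new estimators, and Proposition 4.3 shows that a change of estimator is necessary.

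Several ingredients are borrowed. The correction of exponential moments for normal error is that of Nakamura (1992). Integration by parts against a continuous regressor is used by Powell et al. (1989), and for fitting differential equations to smoothed data by Brunel (2008) and Gugushvili and Klaassen (2012). The regularised combination of many moment conditions follows Carrasco and Florens (2000).

Section 2 gives the model, Section 3 the estimators, and Section 4 the large sample results. Section 5 discusses limitations. Lemmas and proofs are in the Supplementary Material.

## 2 Model setup

Individual $i=1,\dots,n$ has an event time $Y_i$, time-fixed covariates $x_i\in\mathbb R^p$, and a trajectory
$$z_i(t)=\Phi(t)b_i\in\mathbb R^q,\qquad b_i=\alpha+\kappa_i\in\mathbb R^d .$$
Here $\Phi$ is a known matrix of basis functions and $\kappa_i$ is a centred random effect. Put
$$v_i=(x_i^\top,b_i^\top)^\top,\quad A(t)=\operatorname{diag}(\mathrm{Id}_p,\Phi(t)),\quad w_i(t)=A(t)v_i,\quad \vartheta=(\beta^\top,\gamma^\top)^\top .$$
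Stars denote true values, and we drop $i$ for a generic individual. The Cox model is
$$h(t,v)=h_0(t)r(t,v),\qquad r(t,v)=\exp\{\vartheta^{*\top}w(t)\},\qquad S(t,v)=\exp\Big\{-\int_0^th(s,v)\,ds\Big\}.$$

Let $R(t)=1\{Y>t\}$. A recorded inspection schedule $\mathcal C$ determines the times at which $R(t)$ is seen. The schedule designates one such time $V$, for example the first visit. We work on a window $I=[\tau_0,\tau]$, with $0\le\tau_0<\tau$, and write $R_i=1\{V_i\in I,\ Y_i>V_i\}$.

The measurements used for individual $i$ are $\tilde z_i(t_{ia})=z_i(t_{ia})+\varepsilon_{ia}$ at planned times $t_{i1},\dots,t_{in_i}$. The errors are independent $N(0,\sigma^{*2}\mathrm{Id}_q)$. Let $\hat b_i$ and $s_i^2$ be the individual's least squares estimate and residual mean square, and let $\hat v_i=(x_i^\top,\hat b_i^\top)^\top$. Given everything except the errors,
$$\hat v_i\sim N(v_i,\sigma^{*2}D_i),\qquad D_i=\operatorname{diag}\Big(0,\ \Big\{\sum_a\Phi(t_{ia})^\top\Phi(t_{ia})\Big\}^{-1}\Big).$$
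Consequently
$$\mathcal E_i(u;\sigma^2)=\exp\big(u^\top\hat v_i-\tfrac12\sigma^2u^\top D_iu\big)$$
has conditional mean $\exp(u^\top v_i)$ at $\sigma^2=\sigma^{*2}$.

## 3 Smoothed partial likelihood estimation

### 3.1 Smoothed partial likelihood

Define $m_{u,\vartheta}(t)=\mathbb E[\exp\{u^\top v+\vartheta^\top w(t)\}S(t,v)]$. Primes denote derivatives in $t$. Since $S'=-hS$,
$$m_{u,0}'=-h_0\,m_{u,\vartheta^*}. \tag{3.1}$$
This identity holds for every distribution of $v$. Moreover, under Assumption 4.1 below, $m_{u,\vartheta}$ is the regression function on $V_i$ of the observable response
$$F_i=R_i\,\mathcal E_i\big(u+A(V_i)^\top\vartheta;\sigma^2\big)$$
at $\sigma^2=\sigma^{*2}$, whatever the number of measurements. We set $F_i=0$ when $R_i=0$.

Split $I$ into $J=\lceil n^{1/5}\rceil$ equal intervals. Let $B(t)$ be the cubic B-spline basis, multiplied by $\sqrt J$ and set to zero outside $I$. Put
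$$\hat\sigma^2=\frac{\sum_iR_is_i^2}{\sum_iR_i},\qquad \hat G=\frac1n\sum_iB(V_i)B(V_i)^\top,\qquad \hat m_{u,\vartheta}(t)=B(t)^\top\hat G^{-1}\frac1n\sum_iB(V_i)F_i\big|_{\sigma^2=\hat\sigma^2}.$$
With $a(t)=(t-\tau_0)(\tau-t)$, let $\hat\vartheta$ maximise
$$\hat L(\vartheta)=\int_Ia\,\big\{\hat m_{0,0}'\log\hat m_{0,\vartheta}-\vartheta^\top A\,\nabla_u\hat m'_{u,0}|_{u=0}\big\}\,dt \tag{3.2}$$
over a compact convex set $\Theta$. By (3.1), the population version $L$ is a weighted log partial likelihood for the uncensored, error-free data.

Let $k$ be a vector of linearly independent $C^1$ functions on $I$ that vanish at both ends. We estimate $\theta^*=\int_Ikh_0\,dt$ by
$$\hat\theta=-\int_Ik\,\hat m_{0,0}'/\hat m_{0,\hat\vartheta}\,dt .$$
Suppose, as in Webb et al. (2024), that $h_0$ is a linear combination of known $C^1$ basis functions $\upsilon(t)$, linearly independent on $I$. Then $k=a(\int_Ia\upsilon\upsilon^\top)^{-1}\upsilon$ makes $\theta^*$ the coefficient vector, and some coefficients may be zero. Write $\zeta=(\vartheta^\top,\theta^\top)^\top$. Any statistic that is undefined for a given sample is set to zero.

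### 3.2 Variance estimation

For a statistic $T$, give individual $l$ the weight $(1-\epsilon)/n+\epsilon1\{l=i\}$ in every sample average. Let $T_{[i]}$ be the derivative of the resulting statistic at $\epsilon=0$. This is the infinitesimal jackknife (Jaeckel, 1972). We use
$$\hat\Sigma(T,\tilde T)=\frac1n\sum_iT_{[i]}\tilde T_{[i]}^\top,\qquad \hat\Omega=\hat\Sigma(\hat\zeta,\hat\zeta).$$

### 3.3 Use of the remaining observations

The estimator $\hat\vartheta$ uses only the status at $V$. To use the rest, take $I=[0,\tau]$ and code the schedule as a bounded vector $\mathcal C=(\Xi,K,U_1,\dots,U_K,V)$, padded with zeros.

- If $\Xi=0$, the status is seen only at $0<U_1<\dots<U_K\le\tau$. Let $\nu$ put unit mass at each of these times.
- If $\Xi=1$, then $K=1$ and the status is seen throughout $[0,U_1]\subset I$. Let $\nu$ be Lebesgue measure on that interval.

This covers exact, left-, right- and interval-censored observations.

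For $\lambda=(u,y,y_0)$ in the unit ball, put $\chi(\mathcal C,t)=\exp(y^\top\mathcal C+y_0t)$. Write $\hat{\mathcal E}_i(u)=\mathcal E_i(u;\hat\sigma^2)$, with sample mean $\bar{\mathcal E}(u)$, and define
$$\begin{aligned}
T^{(1)}_\lambda&=\frac1n\sum_i\chi(\mathcal C_i,0)\{\hat{\mathcal E}_i(u)-\bar{\mathcal E}(u)\},\\
T^{(2)}_\lambda&=\frac1n\sum_i\int\chi(\mathcal C_i,t)\{R_i(t)\hat{\mathcal E}_i(u)-\hat m_{u,0}(t)\}\,\nu_i(dt),\\
T^{(3)}_\lambda&=\int_{[0,\tau]}(\tau-t)e^{y_0t}\Big\{\frac{\hat m_{u,\hat\vartheta}}{\hat m_{0,\hat\vartheta}}\,d\hat m_{0,0}-d\hat m_{u,0}\Big\}.
\end{aligned}$$
In the last line, $d\hat m_{u,0}$ includes an atom of size $\hat m_{u,0}(0)-\bar{\mathcal E}(u)$ at zero, and likewise for $u=0$. All three statistics estimate zero.

Fix a dense sequence in the unit ball, and let $T$ collect these statistics for its first $\lceil\log n\rceil$ terms. The modified estimator and its variance estimate are
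$$\check\vartheta=\hat\vartheta-\hat\Gamma T,\qquad \hat\Gamma=\hat\Sigma(\hat\vartheta,T)\Big\{\hat\Sigma(T,T)+\frac{\mathrm{Id}}{\log n}\Big\}^{-1},\qquad \check\Omega=\frac1n\sum_i(\hat\vartheta_{[i]}-\hat\Gamma T_{[i]})^{\otimes2}.$$

## 4 Large sample results

Let $\mathcal K=(\kappa_1,\kappa_2,\dots)$. All limits are as $n\to\infty$.

**Assumption 4.1.**

1. Individuals are independent. The triples $(v_i,Y_i,\mathcal C_i)$ have a common law that does not depend on $n$, and $\mathbb Ee^{C|v|}<\infty$ for every $C$.
2. Within an individual, three blocks are independent: $(v_i,Y_i)$; the schedule together with the planned measurement times; and the errors. The planned times may depend on $i$, $n$ and $\mathcal C_i$.
3. On $I$, the law of $V$ has an unknown density $g$, bounded above and away from zero.
4. The derivatives $h_0'$ and $\Phi''$ are Lipschitz on $[0,\tau]$, and $h_0>0$ in the interior of $I$. The matrix $\operatorname{Var}w(t)$ is nonsingular for some $t\in I$, and $\vartheta^*$ is interior to $\Theta$.
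5. Whenever $V_i\in I$, we have $qn_i>d$ and $\|D_i\|\le\bar D_n$, for a bounded deterministic sequence $\bar D_n$. The measurements are recorded at least when $R_i=1$.

**Proposition 4.1.** *Under Assumption 4.1 there are deterministic matrices $\Omega_n$, with eigenvalues bounded away from zero and infinity for large $n$, such that the following holds. For almost every $\kappa^*$, conditionally on $\mathcal K=\kappa^*$,*
$$\sqrt n\,\Omega_n^{-1/2}(\hat\zeta-\zeta^*)\xrightarrow{d}N(0,\mathrm{Id}),\qquad \hat\Omega-\Omega_n\xrightarrow{P}0 .$$
*Both statements also hold unconditionally.*

*Remark 4.1.* For a linear trajectory with random intercept and slope, measurements at three fixed distinct times suffice. The random effects may be non-normal, correlated, and dependent on $x$. If measurement stops at the event, use the planned times up to $V_i$, all of which are recorded when $R_i=1$. One then chooses $\tau_0$ so that enough planned times precede it.

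For efficiency we compare with an *oracle* who sees $O=(v,\mathcal C,\text{observed event data})$ and does not know $h_0$. Let $\ell^*(O)$ and $\mathcal I$ be the oracle's efficient score and information for $\vartheta$, defined in Section A. This is the bound studied for error-free covariates by Huang (1996) and Zeng et al. (2016).

**Assumption 4.2.** The schedule is as in Section 3.3, with $K$ bounded and $V\in I=[0,\tau]$. Each $U_l$ has a bounded density, and the gaps $U_l-U_{l-1}$, $l\ge2$, are bounded away from zero. Also $h_0>0$ on $I$, and the measurements are recorded for every individual.

**Proposition 4.2.** *Suppose Assumptions 4.1 and 4.2 hold.*

*(a) The conclusions of Proposition 4.1 hold for $\check\vartheta$ and $\check\Omega$, with matrices $\check\Omega_n$ that are no larger, in the positive semidefinite order, than the $\vartheta$ block of $\Omega_n$.*

*(b) If $\bar D_n\to0$, at any rate, then $\check\Omega_n\to\mathcal I^{-1}$ and*
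$$\sqrt n(\check\vartheta-\vartheta^*)=n^{-1/2}\sum_i\mathcal I^{-1}\ell^*(O_i)+o_P(1).$$

*Remark 4.2.* With $\mathcal N$ well-spread measurements, $\bar D_n=O(1/\mathcal N)$. The actual data can be simulated from the oracle's data, so by the convolution theorem no regular estimator improves on $\mathcal I^{-1}$. In particular, the normalisation $\sqrt{n\mathcal N}$ in Proposition D.2 of Webb et al. (2024) cannot be attained by a regular estimator of $\vartheta$. The correct rate is $\sqrt n$.

*Remark 4.3.* Under both assumptions, $\alpha$ is estimated by $\hat\alpha=n^{-1}\sum_i\hat b_i$. Given $\mathcal K$ and the measurement times, $\hat\alpha-\alpha^*$ is exactly normal, with mean $n^{-1}\sum_i\kappa_i$ and variance $O(\bar D_n/n)$. This shift is intrinsic, since the conditional model involves only the sums $\alpha+\kappa_i$.

Remark D.3 of Webb et al. (2024) suggests that the bias of their estimator may be zero. The following example satisfies both of our assumptions and shows that it is not.

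**Proposition 4.3.** *Let $p=0$, $z_i(t)=\alpha+\kappa_i$ and $h_0\equiv\theta$, with true $(\gamma,\theta,\alpha)=(1,1,0)$. Let the random effects and errors be standard normal, with known variances. Each individual has $\mathcal N$ measurements and is followed continuously until an independent uniform time $V\in[0,1]$. Suppose $\mathcal N\to\infty$ and $\mathcal N=o(\sqrt n)$. Then for some $c>0$, with probability tending to one, the joint log-likelihood of Webb et al. (2024) has no stationary point with $|\gamma-1|+|\theta-1|\le c/\mathcal N$ and $|\alpha|\le c$.*

## 5 Discussion and concluding remarks

With continuously distributed inspection times, the number of measurements per individual affects the asymptotic variance. It does not affect the rate or the centring of our estimators.

The price is a design condition that Webb et al. (2024) do not state: the inspection time must have a density and be independent of $(v,Y)$. The inspection scheme of their Study 2a satisfies this condition, while the fixed grid of their Study 2b does not. We have not treated covariate-dependent schedules or non-normal measurement errors. We do not claim efficiency when the number of measurements is bounded, and we have not studied finite-sample performance.

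## References

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Brunel, N. J.-B. (2008). Parameter estimation of ODE's via nonparametric estimators. *Electron. J. Stat.* 2, 1242–1267.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834.

Chen, C.-M., Shen, P.-S. and Tseng, Y.-K. (2018). Semiparametric transformation joint models for longitudinal covariates and interval-censored failure time. *Comput. Statist. Data Anal.* 128, 116–127.

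Gugushvili, S. and Klaassen, C. A. J. (2012). √n-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli* 18, 1061–1098.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* 24, 540–568.

Jaeckel, L. (1972). The infinitesimal jackknife. Bell Laboratories memorandum.

Li, H., Lindsay, B. G. and Waterman, R. P. (2003). Efficiency of projected score methods in rectangular array asymptotics. *J. R. Stat. Soc. B* 65, 191–208.

Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. *Biometrics* 48, 829–838.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57, 1403–1430.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

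Song, X. and Ma, S. (2008). Multiple augmentation for interval-censored data with measurement error. *Stat. Med.* 27, 3178–3190.

Tsiatis, A. A. and Davidian, M. (2001). A semiparametric estimator for the proportional hazards model with longitudinal covariates measured with error. *Biometrika* 88, 447–458.

Wang, C. Y. (2006). Corrected score estimator for joint modeling of longitudinal and failure time data. *Statist. Sinica* 16, 235–253.

Webb, A., Zou, N., Lo, S. N. and Ma, J. (2024). On a penalised likelihood approach for joint modelling of longitudinal covariates and partly interval-censored data – an application to the Anti-PD1 brain collaboration trial. arXiv:2412.03042.

Wen, C.-C. (2012). Cox regression for mixed case interval-censored data with covariate errors. *Lifetime Data Anal.* 18, 321–338.

Wen, C.-C. and Chen, Y.-H. (2014). Functional inference for interval-censored data in proportional odds model with covariate measurement error. *Statist. Sinica* 24, 1301–1317.

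Zeng, D. and Cai, J. (2005). Asymptotic results for maximum likelihood estimators in joint analysis of repeated measurements and survival time. *Ann. Statist.* 33, 2132–2163.

Zeng, D., Mao, L. and Lin, D. Y. (2016). Maximum likelihood estimation for semiparametric transformation models with interval-censored data. *Biometrika* 103, 253–271.

# Supplementary Material

## A Definitions and Lemmas

Assumption 4.1 holds throughout. Write $X_n\prec a_n$ if $\mathbb P(|X_n|>n^\epsilon a_n)=O(n^{-M})$ for all $\epsilon,M>0$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to functions on $I$, and $\|\cdot\|_{L_M}$ to random variables. Put $\|Z_i\|_n^2=n^{-1}\sum_i|Z_i|^2$.

A *direction* is a function $j=c^\top w(t)+\eta(t)$ with $\eta$ a polynomial. Its complete-data score is
$$\ell_j=\int_0^\tau j\,d\mathcal M,\qquad \mathcal M(t)=1\{Y\le t\}-\int_0^tRh\,ds .$$
The martingale property gives
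$$\mathbb E[R(t)\ell_j\mid v]=-S(t,v)\int_0^tjh\,ds. \tag{A.1}$$
The oracle's scores are $\mathbb E[\ell_j\mid O]$. Let $\mathcal B$ be the $L_2$ closure of the baseline scores $\mathbb E[\ell_\eta\mid O]$. By continuity it contains these scores for all square-integrable $\eta$. Then $\ell^*$ is $\mathbb E[\ell_w\mid O]$ minus its projection on $\mathcal B$, and $\mathcal I=\mathbb E\ell^*\ell^{*\top}$.

Let $f(t,v)$ be $C^1$ in $t$, with $|f|+|f'|\le Ce^{C|v|}$. Suppose that $f(\tau,\cdot)=0$, and that either $\tau_0=0$ or $f(\tau_0,\cdot)=0$. Put $\mathcal Af=f'-hf$, $\mu_f=\mathbb E[fS]$ and
$$\Psi f=\frac{1\{V\in I\}}{g(V)}\big\{R(V)\mathcal Af(V,v)-\mu_f'(V)\big\}+f(\tau_0,v)-\mu_f(\tau_0).$$
Since $S\mathcal Af=(fS)'$, integration over $V$, (A.1) and integration by parts give
$$\mathbb E[\Psi f\mid v]=\mathbb E[\Psi f\mid\mathcal C]=0,\qquad \mathbb E[\Psi f\,\ell_j]=\mathbb E\int_IfjhS\,dt. \tag{A.2}$$

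With $\bar w=\mathbb E[wrS]/m_{0,\vartheta^*}$, we use the functions
$$f_\vartheta=a(w-\bar w),\qquad f_\theta=\frac{k}{m_{0,\vartheta^*}},\qquad f_\lambda=(\tau-t)e^{y_0t}\Big(e^{u^\top v}-\frac{m_{u,\vartheta^*}}{m_{0,\vartheta^*}}\Big).$$
They satisfy $\mathbb E[f_\vartheta rS]=0$, $\mathbb E[f_\theta rS]=k$ and $\mathbb E[f_\lambda rS]=0$. Let $H=\mathbb E\int_If_\vartheta w^\top hS\,dt$, which is shown below to be positive definite. Define
$$\varphi=H^{-1}\Psi f_\vartheta,\qquad \Pi\psi=\psi-\mathbb E[\psi\ell_w^\top]\varphi .$$
By (A.2), for $j=c^\top w+\eta$,
$$\mathbb E[\varphi\ell_j]=c,\qquad \mathbb E[(\Pi\psi)\ell_j]=\mathbb E[\psi\ell_\eta]. \tag{A.3}$$

Under Assumption 4.2, let $\bar\chi$ be the bounded density of the measure $\mathbb E[\chi(\mathcal C,t)\nu(dt)]$. With $e_u(t)=R(t)e^{u^\top v}-m_{u,0}(t)$, put
$$\psi^{(1)}_\lambda=\{\chi(\mathcal C,0)-\mathbb E\chi(\mathcal C,0)\}e_u(0),\qquad \psi^{(2)}_\lambda=\int\chi e_u\,d\nu-\frac{\bar\chi(V)}{g(V)}e_u(V),\qquad \psi_\lambda^{(3)}=\Psi f_\lambda .$$
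The first two have mean zero given $(v,Y)$, and also given $\mathcal C$. Hence all three have mean zero given $v$ and given $\mathcal C$, and are orthogonal to every $\ell_\eta$.

**Definition A.1.** A statistic $T$ is *linearisable* about $T^*$, with *oracle influence function* $\psi(O)$, if there are centred variables $\psi_i$ with the following properties. Each $\psi_i$ depends only on $n$, $O_i$, and the measurement times and errors of individual $i$. For all $M$ and all directions $j$:

- (L1) $T-T^*-n^{-1}\sum_i\psi_i\prec n^{-3/5}$ and $\|T_{[i]}-\psi_i\|_n\prec n^{-1/5}$.
- (L2) $\|\psi_i\|_{L_2}\le C$ and $\|\psi_i\|_{L_M}\le C_Mn^{1/10}$.
- (L3) $\|\mathbb E[\psi_i-\psi(O_i)\mid v_i]\|_{L_M}\le C_Mn^{-3/5}$ and $|\mathbb E[\{\psi_i-\psi(O_i)\}\ell_{j,i}]|\le C_jn^{-3/5}$.
- (L4) If $\bar D_n\to0$, then $\max_i\|\psi_i-\psi(O_i)\|_{L_2}\to0$.

Rosenthal's inequality then gives $T-T^*\prec n^{-1/2}$ and $\|\psi_i\|_n\prec1$. By Taylor expansion, smooth functions of linearisable statistics are linearisable.

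**Lemma A.1.** *Let $m=\mathbb E[fS]$ be $m_{u,\vartheta}$ or one of its partial derivatives in $(u,\vartheta)$. Let $\hat m$ be the corresponding estimate and $\Delta=\hat m-m$. The following bounds hold uniformly on compact sets of $(u,\vartheta)$.*

*(a) $\|\Delta\|_2\prec n^{-2/5}$, $\|\Delta\|_\infty\prec n^{-3/10}$ and $\|\Delta'\|_2\prec n^{-1/5}$.*

*(b) For bounded deterministic $\omega$, the statistic $\int_I\omega\hat m$ is linearisable about $\int_I\omega m$. Its oracle influence function is $1\{V\in I\}(\omega/g)(V)\{R(V)f(V,v)-m(V)\}$.*

*(c) For any finite signed measure $\mu$ on $I$, possibly random, $\|\int\hat m_{[i]}\,d\mu\|_n\prec|\int B\,d\mu|$.*

**Lemma A.2.** *The estimators $\hat\vartheta$ and $\hat\theta$ are linearisable about $\vartheta^*$ and $\theta^*$, with oracle influence functions $\varphi$ and $\Pi\Psi f_\theta$. Under Assumption 4.2, each $T_\lambda^{(l)}$ is linearisable about zero, with oracle influence function $\Pi\psi_\lambda^{(l)}$. The bounds (L1)–(L3) are uniform in $\lambda$.*

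**Lemma A.3.** *Under Assumption 4.2, each component of $\ell^*$ lies in the closed linear span of the $\psi^{(l)}_\lambda$, where $l=1,2,3$ and $\lambda$ runs through the chosen dense sequence.*

## B Proofs

### Proof of Proposition 4.1

By Lemma A.2, $\hat\zeta$ is linearisable. Let $\psi_i$ be its terms and put $\Omega_n=n^{-1}\sum_i\mathbb E\psi_i\psi_i^\top$, which is bounded by (L2).

Choose a vector of polynomials $\eta$ so close to $k$ that $\int_Ik\eta^\top h_0$ is nonsingular. By (A.2), (A.3) and (L3),
$$\frac1n\sum_i\mathbb E\big[\psi_i(\ell_{w,i}^\top,\ell_{\eta,i}^\top)\big]\to\operatorname{diag}\Big(\mathrm{Id},\int_Ik\eta^\top h_0\Big).$$
The Cauchy–Schwarz inequality therefore bounds the eigenvalues of $\Omega_n$ away from zero.

The oracle influence function has mean zero given $v$. So (L1)–(L3) and Rosenthal's inequality yield
$$\hat\Omega-\Omega_n\prec n^{-1/5},\qquad n^{-1/2}\sum_i\mathbb E[\psi_i\mid\kappa_i]\prec n^{-1/10},$$
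$$\frac1n\sum_i\operatorname{Var}(\psi_i\mid\kappa_i)-\Omega_n\prec n^{-3/10},\qquad n^{-3/2}\sum_i\mathbb E[|\psi_i|^3\mid\kappa_i]\prec n^{-1/5}.$$
Also $\sqrt n(\hat\zeta-\zeta^*)-n^{-1/2}\sum_i\psi_i\prec n^{-1/10}$.

If $X_n\prec n^{-\epsilon}$, then $\sum_n\mathbb P(|X_n|>n^{-\epsilon/2}\mid\mathcal K)$ has finite mean. Thus all five quantities tend to zero in conditional probability, for almost every $\kappa^*$. Individuals remain independent given $\mathcal K$, so Lyapunov's theorem proves the conditional statement. Dominated convergence gives the unconditional one. ∎

### Proof of Lemma A.1

We use three standard facts about cubic splines with equally spaced knots (Schumaker, 2007, Chapters 4 and 6).

- We have $\|c^\top B\|_2\asymp|c|$. Hence $|\int B\omega|\le C\|\omega\|_2$.
- Every spline $s$ satisfies $\|s\|_\infty\le C\sqrt J\|s\|_2$ and $\|s'\|_2\le CJ\|s\|_2$.
- If $m''$ is Lipschitz, some spline $m_J$ satisfies $\|m-m_J\|_\infty\le CJ^{-3}$ and $\|m'-m_J'\|_\infty\le CJ^{-2}$, with $C$ proportional to the Lipschitz constant.

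The second derivative of $fS$ has Lipschitz constant at most $Ce^{C|v|}$, so the third fact applies to $fS$ and to $m$. By the first fact, the eigenvalues of $G=\mathbb E\hat G$ are bounded away from zero and infinity.

Suppose the independent pairs $(Z_i,V_i)$ are such that $Z_i$ has bounded conditional moments of every order given $V_i$. Then $\mathbb E|B_l(V_i)Z_i|^M\le C_MJ^{M/2-1}$. By Rosenthal's inequality, each coordinate of the centred average has $L_M$ norm $O(n^{-1/2})$. Hence
$$\Big\|\frac1n\sum_i\{B(V_i)Z_i-\mathbb EB(V_i)Z_i\}\Big\|_{L_M}\le C_M\sqrt{J/n}=O(n^{-2/5}). \tag{B.1}$$
Let $F_i$ now denote the response corresponding to $m$. It and its derivatives in $(u,\vartheta,\sigma^2)$ are bounded by $CR_ie^{C|\hat v_i|}$, so (B.1) applies to all of them. The bound is uniform on cubes by the Sobolev inequality $\sup|X|^M\le C\int(|X|^M+|\nabla X|^M)$, valid for $M$ above the dimension.

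The same calculation shows that each entry of the banded matrix $\hat G-G$ is $\prec n^{-2/5}$, so $\|\hat G-G\|\prec n^{-2/5}$.

Evaluate $F_i$ at $\sigma^{*2}$ and put
$$e_i=F_i-m(V_i)1\{V_i\in I\},\qquad \varsigma_i=\frac{R_i(s_i^2-\sigma^{*2})}{\mathbb ER_i},\qquad c_\sigma=\frac1n\sum_i\mathbb E[B(V_i)\partial_{\sigma^2}F_i].$$
Then $\mathbb E[e_i\mid V_i]=0$, $|c_\sigma|\le C\bar D_n$, and $\hat\sigma^2-\sigma^{*2}-n^{-1}\sum_i\varsigma_i\prec n^{-1}$.

Least squares reproduces $m_J$ and contracts the empirical norm. So the fit to the values $m(V_i)$ differs from $m$ by $\prec J^{-3}$ in $L_2$. Taylor expansion in $\sigma^2$ and (B.1) now give
$$\Big\|\Delta-B^\top G^{-1}\frac1n\sum_i\{B(V_i)e_i+c_\sigma\varsigma_i\}\Big\|_2\prec n^{-3/5}. \tag{B.2}$$
This proves the first bound in (a). The other two follow by applying the second spline fact to $\hat m-m_J$.

Differentiating the weighted least squares equations gives
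$$\hat m_{[i]}=B^\top\hat G^{-1}\{B(V_i)\hat e_i+\hat c_\sigma\hat\sigma^2_{[i]}\},$$
where $\hat e_i$ is the fitted residual and $\hat c_\sigma$ is the sample version of $c_\sigma$. By the bounds above,
$$\max_i|\hat e_i-e_i|\prec n^{-3/10},\qquad |\hat c_\sigma-c_\sigma|\prec n^{-2/5},\qquad \max_i|\hat\sigma^2_{[i]}-\varsigma_i|\prec n^{-1/2}. \tag{B.3}$$
Also $\max_i(|e_i|+|\varsigma_i|)\prec1$ and $\|c^\top B(V_i)\|_n^2=c^\top\hat Gc$. This proves (c).

For (b), let $c_\omega=G^{-1}\int B\omega$. Then $\omega_J=c_\omega^\top B$ is the $L_2(g)$ projection of $\omega/g$ on the splines. Take
$$\psi_i=\omega_J(V_i)e_i+c_\omega^\top c_\sigma\varsigma_i .$$
Property (L1) follows from (B.2) and (B.3). Property (L2) follows from $\|\omega_J\|_2\le C$ and $\|\omega_J\|_\infty\le C\sqrt J$.

Next,
$$\mathbb E[\psi_i\mid v,Y,\mathcal C]-\psi(O)=1\{V\in I\}(\omega_J-\omega/g)(V)\{R(V)f(V,v)-m(V)\}.$$
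The two quantities in (L3) are therefore the $L_2(g)$ inner products of $\omega_J-\omega/g$ with $fS-m$ and with $-\mathbb E[fS\int_0^tjh]$. Both functions have Lipschitz second derivatives, and $\omega_J-\omega/g$ is orthogonal to the splines. The third spline fact gives (L3).

Finally, $\|\omega_J-\omega/g\|_2\to0$. On $\{V_i\in I\}$, the conditional second moment of $F_i-R_if(V_i,v_i)$ given $V_i$ is $O(\bar D_n)$. Together with $|c_\sigma|\le C\bar D_n$, this gives (L4). ∎

### Proof of Lemma A.2

*Step 1: expansion.* First hold $\vartheta=\vartheta^*$. Apart from the atom in $T^{(3)}_\lambda$, each component of $\nabla\hat L$, $\hat\theta$ and $T_\lambda^{(3)}$ has the form $\int_IW(t,\hat{\mathbf m})^\top\hat{\mathbf m}'\,dt$. Here $\mathbf m$ is a finite vector of functions $m_l=\mathbb E[f_lS]$ from Lemma A.1. The functions $W$ and $\partial_tW$ are smooth in their second argument near the graph of $\mathbf m$, because $m_{0,\vartheta}$ is bounded away from zero. By (3.1), the values at $\mathbf m$ are $0$, $\theta^*$ and $0$ respectively.

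Put $\Delta=\hat{\mathbf m}-\mathbf m$. By Taylor expansion and integration by parts, the change from the value at $\mathbf m$ is
$$\int_I\omega^\top\Delta\,dt+\big[W(t,\mathbf m)^\top\Delta\big]_{\tau_0}^\tau+O(\|\Delta\|_2^2+\|\Delta\|_2\|\Delta'\|_2), \tag{B.4}$$
where $\omega=(\partial_{\mathbf m}W)^\top\mathbf m'-\frac d{dt}W(t,\mathbf m)$ is bounded. The remainder is $\prec n^{-3/5}$.

The same integration by parts shows that the jackknife value is $\int_I\hat\omega^\top\hat{\mathbf m}_{[i]}$ plus a boundary term, where $\hat\omega$ is $\omega$ evaluated at $\hat{\mathbf m}$. Since $\|\hat\omega-\omega\|_2\prec n^{-1/5}$, Lemma A.1(c) allows us to replace $\hat\omega$ by $\omega$.

The boundary terms vanish, except at zero for $T_\lambda^{(3)}$. There the atom contributes $W(0,\hat{\mathbf m}(0))^\top\{\Delta(0)-\Delta_-\}$. Here $\Delta_-$ has entry $\bar{\mathcal E}(u)-\mathbb Ee^{u^\top v}$ in the position of $m_{u,0}$ and zero elsewhere. Replacing $\hat{\mathbf m}(0)$ by $\mathbf m(0)$ costs $\prec n^{-3/5}$. The terms in $\Delta(0)$ then cancel, leaving
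$$\tau\{\bar{\mathcal E}(u)-\mathbb Ee^{u^\top v}\}.$$
The same cancellation occurs in the jackknife value. The extra term from differentiating $W$ has empirical norm $\prec n^{-3/10}\|\hat{\mathbf m}_{[i]}(0)\|_n\prec n^{-1/5}$, by Lemma A.1(c).

Taylor expansion in $\sigma^2$ shows that $\bar{\mathcal E}(u)$ is linearisable. More generally, so is $n^{-1}\sum_iZ_i\hat{\mathcal E}_i(u)$ for any bounded $Z=Z(O)$, with oracle influence function $Ze^{u^\top v}-\mathbb E[Ze^{u^\top v}]$.

*Step 2: the influence functions.* Perturb $S$ to $S+\epsilon Q$ in every $m_l$, where $Q$ is smooth and compactly supported in the interior of $I$. Using $m_{0,0}'=-h_0m_{0,\vartheta^*}$, direct differentiation gives the first variation
$$-\mathbb E\int_If(Q'+hQ)\,dt=\mathbb E\int_IQ\,\mathcal Af\,dt,$$
with $f=f_\vartheta,f_\theta,f_\lambda$ in the three cases. Comparison with (B.4) shows that $\sum_l\omega_lf_l=\mathcal Af$, and so $\sum_l\omega_lm_l=\mu_f'$. By Step 1 and Lemma A.1(b), each statistic at $\vartheta^*$ is linearisable with oracle influence function $\Psi f$.

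Direct differentiation also shows that the $\vartheta$-derivative of its population value is
$$-\mathbb E\int_Ifw^\top hS\,dt=-\mathbb E[\Psi f\,\ell_w^\top]. \tag{B.5}$$

*Step 3: estimation of $\vartheta$.* We have
$$-\nabla^2L(\vartheta)=\int_Ia\,h_0\,m_{0,\vartheta^*}\operatorname{Var}_{t,\vartheta}\{w(t)\}\,dt .$$
The variance is taken under the law of $v$ tilted by the positive factor $e^{\vartheta^\top w}S$. By Assumption 4.1(4) and continuity, this matrix is uniformly positive definite on $\Theta$. It equals $H$ at $\vartheta^*$.

Lemma A.1(a) gives $\sup_\Theta|\nabla^2\hat L-\nabla^2L|\prec n^{-1/5}$, and Step 2 gives $\nabla\hat L(\vartheta^*)\prec n^{-1/2}$. Thus, outside an event of probability $O(n^{-M})$ for every $M$, the function $\hat L$ is strongly concave and its maximiser is interior. It follows that
$$\hat\vartheta-\vartheta^*\prec n^{-1/2},\qquad \hat\vartheta-\vartheta^*-H^{-1}\nabla\hat L(\vartheta^*)\prec n^{-7/10}.$$

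Now substitute $\hat\vartheta$ for $\vartheta^*$ in Step 1. The three bounds in Lemma A.1(a) are unchanged. The substitution adds $\partial_\vartheta\mathbf m\,(\hat\vartheta-\vartheta^*)$ to $\Delta$, up to an $L_2$ error $\prec n^{-9/10}$. By Lemma A.1(c) and the mean value theorem, it changes the jackknife values computed at fixed $\vartheta$ by $\prec n^{-1/5}$ in empirical norm.

Implicit differentiation gives $\hat\vartheta_{[i]}=-\{\nabla^2\hat L(\hat\vartheta)\}^{-1}(\nabla\hat L)_{[i]}(\hat\vartheta)$, which proves the claim for $\hat\vartheta$. The chain rule and (B.5) prove it for $\hat\theta$ and $T_\lambda^{(3)}$.

*Step 4: the other statistics.* The statistic $T_\lambda^{(1)}$ is a smooth function of the sample means treated in Step 1.

For $T_\lambda^{(2)}$, let $\mu_i=\chi(\mathcal C_i,t)\nu_i(dt)$, with average $\hat\mu$. Then
$$T_\lambda^{(2)}=\frac1n\sum_i\hat{\mathcal E}_i(u)\int R_i(t)\,d\mu_i-\int m_{u,0}\,d\hat\mu-\int\bar\chi\Delta\,dt-\int\Delta\,d(\hat\mu-\mathbb E\hat\mu).$$
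The first three terms are covered by Step 1 and Lemma A.1(b), and give $\psi_\lambda^{(2)}$.

As in (B.1), $|\int B\,d(\hat\mu-\mathbb E\hat\mu)|\prec n^{-2/5}$. Also $\Delta$ is uniformly within $CJ^{-3}$ of a spline whose coefficient vector has norm $\prec n^{-2/5}$. So the last term is $\prec n^{-3/5}$. Its jackknife value is $\int\Delta\,d(\mu_i-\hat\mu)+\int\hat m_{[i]}\,d(\hat\mu-\mathbb E\hat\mu)$, of empirical norm $\prec n^{-3/10}$.

Finally, $\psi_\lambda^{(1)}$ and $\psi^{(2)}_\lambda$ are orthogonal to $\ell_w$, so $\Pi$ leaves them unchanged. ∎

### Proof of Lemma A.3

Let $Z\in L_2(O)$ be orthogonal to the stated span. By continuity it is orthogonal to $\psi_\lambda^{(l)}$ for every $\lambda$ in the unit ball. We must show that $\mathbb E[Z\ell^*]=0$.

All these functions, and $\ell^*$, have mean zero given $v$ and given $\mathcal C$. Replacing $Z$ by $Z-\mathbb E[Z\mid v]-\mathbb E[Z\mid\mathcal C]+\mathbb EZ$, we may assume the same of $Z$. We show that then $Z\in\mathcal B$.

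*Step 1: the first two families.* Orthogonality to the $\psi_\lambda^{(1)}$ and uniqueness of Laplace transforms give $\mathbb E[Z\mid\mathcal C,v]=0$.

Put $Q(t,v)=\mathbb E[ZR(V)\mid V=t,v]$, which is square integrable in $(t,v)$. Orthogonality to $\psi_\lambda^{(2)}$ reads
$$\mathbb E\int\chi(\mathcal C,t)e^{u^\top v}\big\{\mathbb E[ZR(t)\mid\mathcal C,v]-Q(t,v)\big\}\nu(dt)=0.$$
By the same uniqueness, almost surely,
$$\mathbb E[ZR(t)\mid\mathcal C,v]=Q(t,v)\quad\text{for }\nu\text{-almost every }t. \tag{B.6}$$

*Step 2: the third family.* Orthogonality to $\psi_\lambda^{(3)}$ reads $\mathbb E\int Q\,\mathcal Af_\lambda\,dt=0$. For $\Lambda\in L_2[0,\tau]$ put
$$H_\Lambda(t,v)=\Lambda(t)r(t,v)-\int_0^t\Lambda r'\,ds,\qquad Q_\Lambda=-SH_\Lambda .$$
If $f(\tau,\cdot)=0$, integration by parts gives
$$\mathbb E\int Q_\Lambda\mathcal Af\,dt=-\int\Lambda\,(\mathbb E[frS])'\,dt. \tag{B.7}$$

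On the functions $\rho\in C^1$ with $\rho(\tau)=0$, the functional $\rho\mapsto\mathbb E\int Q\,\mathcal A(\rho/m_{0,\vartheta^*})\,dt$ is bounded by $C\|\rho'\|_2$. It therefore equals $-\int\Lambda\rho'$ for some $\Lambda\in L_2$.

By (B.7), $Q-Q_\Lambda$ annihilates $\mathcal Af$ for $f=\rho/m_{0,\vartheta^*}$ and for $f=f_\lambda$. Hence it does so for $f=(\tau-t)e^{y_0t}e^{u^\top v}$. The functions $(\tau-t)e^{y_0t}$, for $y_0$ near zero, span a dense subspace of $\{\rho\in C^1:\rho(\tau)=0\}$. Uniqueness of Laplace transforms thus gives, for almost every $v$,
$$\int(Q-Q_\Lambda)(\rho'-h\rho)\,dt=0\quad\text{for all such }\rho .$$
The map $\rho\mapsto\rho'-h\rho$ is onto $C[0,\tau]$. Hence $Q=Q_\Lambda$.

*Step 3: a formula for $Z$.* On $\{\Xi=0\}$, $Z$ is constant in $Y$ between inspections. By (B.6),
$$Z=\frac{Q_\Lambda(U_{l-1})-Q_\Lambda(U_l)}{S(U_{l-1})-S(U_l)}\quad\text{on }\{U_{l-1}<Y\le U_l\}. \tag{B.8}$$
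Here $U_0=0$, $U_{K+1}=\infty$, and by convention $Q_\Lambda(U_0)=Q_\Lambda(U_{K+1})=S(U_{K+1})=0$.

On $\{\Xi=1\}$, let $Z(s)$ be the value of $Z$ when $Y=s$. Then (B.6) says that $SH_\Lambda(t)=\int_0^tZ(s)hS\,ds$ for almost every $t\le U_1$. So $\Lambda$ has an absolutely continuous version on $[0,U_1]$ with $\Lambda(0)=0$, and $Z(s)=\Lambda'(s)/h_0(s)-H_\Lambda(s)$. The zero conditional mean determines $Z$ on $\{Y>U_1\}$. Together these give
$$Z=\int_0^{U_1}(\Lambda'/h_0)\,d\mathcal M\quad\text{on }\{\Xi=1\}. \tag{B.9}$$

Write $Z_\Lambda$ for the variable defined by (B.8) and (B.9). If $\Lambda$ is smooth and $\Lambda(0)=0$, then (A.1) shows that $Z_\Lambda=\mathbb E[\ell_{\Lambda'/h_0}\mid O]\in\mathcal B$.

*Step 4: approximation by smooth $\Lambda$.* Let $g_1$ be the subdensity of $U_1$ on $\{\Xi=0\}$, and let $\pi(t)=\mathbb P(\Xi=1,U_1>t)$. Put
$$\|\Lambda\|_*^2=\int\Lambda^2\{1+g_1(t)/t\}\,dt+\int_{\{\pi>0\}}\Lambda'^2\pi\,dt .$$
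Our $\Lambda$ has finite norm. To see this, fix a typical $v$ with $\mathbb E[Z^2\mid v]<\infty$. The first cell in (B.8) gives $\int Q_\Lambda^2g_1/(1-S)\,dt<\infty$, and $1-S\le C_vt$. The formula for $Z(s)$ gives $\int\Lambda'^2\pi<\infty$.

Conversely, $\mathbb EZ_\Lambda^2\le C\|\Lambda\|_*^2$. Indeed, since $(1-e^{-x})^{-1}\le1+1/x$, cell $l\le K$ contributes at most
$$Ce^{C|v|}\,\frac{H_\Lambda(U_{l-1})^2+H_\Lambda(U_l)^2}{U_l-U_{l-1}}$$
to the conditional second moment, with the first term absent for $l=1$. The last cell contributes at most $H_\Lambda(U_K)^2$. Now use $H_\Lambda(t)^2\le Ce^{C|v|}\{\Lambda(t)^2+t\|\Lambda\|_2^2\}$ and Assumption 4.2. For (B.9), use the martingale isometry.

It remains to approximate $\Lambda$ in $\|\cdot\|_*$ by smooth functions that vanish at zero. First multiply $\Lambda$ by $\min\{1,(t/\epsilon-1)_+\}$. Since $\pi$ is non-increasing, $\Lambda(t)^2\pi(t)\le t\int_0^t\Lambda'^2\pi$. Hence $\epsilon^{-2}\int_0^{2\epsilon}\Lambda^2\pi\to0$, and the truncated functions converge in $\|\cdot\|_*$.

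Next extend the truncated function by zero to $t<0$, and convolve it with a smooth probability kernel supported in $(0,\epsilon')$. The result converges in $L_2$ as $\epsilon'\to0$, and still vanishes on $[0,\epsilon]$. Because $\pi$ is non-increasing, these convolutions are contractions on $L_2(\pi)$. They converge to the identity on continuous functions, and hence strongly. So the derivatives converge too, and $Z\in\mathcal B$. ∎

### Proof of Proposition 4.2

(a) Let $\varphi_i$ and $\xi_i$ be the terms of $\hat\vartheta$ and $T$ given by Lemma A.2. Let $\Gamma_n$ minimise
$$\frac1n\sum_i\mathbb E|\varphi_i-\Gamma\xi_i|^2+\frac{\operatorname{tr}\Gamma\Gamma^\top}{\log n}. \tag{B.10}$$
Put $\check\varphi_i=\varphi_i-\Gamma_n\xi_i$ and $\check\Omega_n=n^{-1}\sum_i\mathbb E\check\varphi_i\check\varphi_i^\top$. For every vector $c$, the row $c^\top\Gamma_n$ solves the corresponding problem for $c^\top\varphi_i$. Comparison with $\Gamma=0$ gives the stated matrix inequality and $\|\Gamma_n\|^2\le C\log n$.

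The dimension of $T$ and the norm of the regularised inverse are $O(\log n)$. So (L1) and (L2) give $\hat\Gamma-\Gamma_n\prec n^{-1/5}$, and therefore
$$\check\vartheta-\vartheta^*-\frac1n\sum_i\check\varphi_i\prec n^{-3/5},\qquad \|\hat\vartheta_{[i]}-\hat\Gamma T_{[i]}-\check\varphi_i\|_n\prec n^{-1/5}.$$
By (A.3) and (L3), for every direction $j=c^\top w+\eta$,
$$\frac1n\sum_i\mathbb E[\check\varphi_i\ell_{j,i}]\to c. \tag{B.11}$$
This bounds the eigenvalues of $\check\Omega_n$ away from zero. The remaining bounds in the proof of Proposition 4.1 change only by powers of $\log n$, so that proof applies.

(b) By (A.3), $\mathbb E[\varphi\ell^{*\top}]=\mathrm{Id}$, so $\mathcal I$ is nonsingular. The map $\Pi$ is continuous on $L_2$, and $\Pi(\mathcal I^{-1}\ell^*)=\mathcal I^{-1}\ell^*-\varphi$. By Lemma A.3, this difference can be approximated by fixed finite linear combinations of the $\Pi\psi_\lambda^{(l)}$. Using such a combination as a competitor in (B.10), and applying (L4), we obtain
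$$\limsup\operatorname{tr}\check\Omega_n\le\operatorname{tr}\mathcal I^{-1}.$$

Given $O_i$, the measurement times and errors are independent of $Y_i$. So $\ell_{j,i}$ may be replaced by $\mathbb E[\ell_{j,i}\mid O_i]$ in (B.11). Each component of $\ell^*$ is an $L_2$ limit of such scores, and $\check\Omega_n$ is bounded. Hence $n^{-1}\sum_i\mathbb E[\check\varphi_i\ell^*(O_i)^\top]\to\mathrm{Id}$, and
$$0\le\frac1n\sum_i\mathbb E|\check\varphi_i-\mathcal I^{-1}\ell^*(O_i)|^2=\operatorname{tr}\check\Omega_n-\operatorname{tr}\mathcal I^{-1}+o(1).$$
The average therefore tends to zero. The differences $\check\varphi_i-\mathcal I^{-1}\ell^*(O_i)$ are independent and centred, so both claims follow. ∎

### Proof of Proposition 4.3

Let $t_i=\min(Y_i,V_i)$ and $\delta_i=1\{Y_i\le V_i\}$, and let $\bar z_i$ be the mean measurement. Up to a constant, the joint log-likelihood is
$$\sum_i\Big\{\delta_i(\log\theta+\gamma b_i)-t_i\theta e^{\gamma b_i}-\tfrac{\mathcal N}2(\bar z_i-b_i)^2-\tfrac12(b_i-\alpha)^2\Big\}.$$
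Put $\varrho_i=\delta_i-t_i\theta e^{\gamma b_i}$. Stationarity in $\theta$ gives $\sum_i\varrho_i=0$. Stationarity in $b_i$ gives
$$\varrho_i=\delta_i-t_ie^{\mu_i+\epsilon\varrho_i},\qquad \mu_i=\log\theta+\gamma\frac{\mathcal N\bar z_i+\alpha}{\mathcal N+1},\qquad \epsilon=\frac{\gamma^2}{\mathcal N+1}. \tag{B.12}$$
This equation has a unique solution. It satisfies $\varrho_i\le1$ and $|\varrho_i|\le|\varrho_i^0|$, where $\varrho_i^0=\delta_i-t_ie^{\mu_i}$.

Evaluate (B.12) at the true parameter. Let $P(b)=\mathbb E[\delta\mid b]=e^b\,\mathbb E[t\mid b]$, and let $\dot P$ be its derivative. Since $\mathbb E[e^\mu\mid b]=\exp\{(1-\epsilon)b+\epsilon(1-\epsilon)/2\}$, Gaussian integration by parts gives
$$\mathbb E\varrho^0=\epsilon\,\mathbb E[P(b)(b-\tfrac12)]+o(\epsilon)=\epsilon\,\mathbb E[\dot P-P/2]+o(\epsilon).$$
By uniform integrability, $(\varrho-\varrho^0)/\epsilon\to-te^b(\delta-te^b)$ in $L_1$. As $\delta-te^b$ is the score for $b$,
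$$\mathbb E[te^b(\delta-te^b)\mid b]=e^b\,\partial_b(Pe^{-b})=\dot P-P .$$
Hence $\mathbb E\varrho=\epsilon\,\mathbb P(\delta=1)/2+o(\epsilon)$. Since $\operatorname{Var}\varrho$ is bounded and $\mathcal N=o(\sqrt n)$,
$$\frac{\mathcal N}{n}\sum_i\varrho_i\xrightarrow{P}\tfrac12\mathbb P(\delta=1)>0$$
at the true parameter.

Implicit differentiation of (B.12) gives $|\partial_\mu\varrho|\le e^{\mu+\epsilon}$ and $|\partial_\epsilon\varrho|\le|\varrho^0|e^{\mu+\epsilon}$. Over the stated neighbourhood, the left side of the last display therefore changes by at most $Cc\,n^{-1}\sum_ie^{C|\bar z_i|}$. This is at most $C'c$ with probability tending to one. For small $c$, the equation $\sum_i\varrho_i=0$ thus has no solution in that neighbourhood. ∎
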